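# Three Factors, Not Two: How Far Invertible Block-wise Toeplitz Chains Can Be Shortened

Claude

*Autonomous unpublished manuscript*

## Abstract

ToPA adapts a pretrained weight through a product of $t$ matrices of size $n\times n$, each consisting of $p\times p$ Toeplitz blocks. Its design trades chain length for more blocks. We determine how far this trade can go when a given update must be reproduced. Every **invertible** real chain, of any length, is exactly a product of **three** real factors with $q\times q$ blocks, for any divisor $q>6tp$ of $n$. When $n$ is a power of two, this multiplies the parameter budget by at most an absolute constant. Three cannot be replaced by two. Almost every rank-one perturbation of the identity needs only $O(n)$ parameters with three factors, but $\Omega(n^{4/3})$ with two. For an explicit singular matrix the gap is $O(n)$ against $\Omega(n^2)$, the largest possible order. Two factors nevertheless approximate every chain arbitrarily well for any divisor $q\ge 8tp$. This can require diverging weights: on our explicit matrix, with blocks of size at least six, error $\varepsilon\to0$ forces the product of the two factor norms to be $\Omega(\varepsilon^{-1/2})$.

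## 1 Introduction

Parameter-efficient fine-tuning restricts a weight update to a family with few parameters. Li et al. [1] recently proposed ToPA, whose family is

$$W=W_0\,(I+T_1T_2\cdots T_t),$$

where each $T_i\in\mathbb R^{n\times n}$ consists of $p\times p$ Toeplitz blocks. The budget is $tp(2n-p)$, so roughly the same budget buys either a long chain with few blocks or a short chain with many. Li et al. find long chains unstable in training, and their main experiments use $t=2$ or $t=3$.

Their support for short chains is a universality theorem, extending Ye and Lim [2]. Over $\mathbb C$, a generic matrix is a product of $\lfloor n/2p\rfloor+1$ factors. This concerns budgets of order $n^2$, while fine-tuning uses budgets of order $n$. At such budgets, two families of equal size may contain very different updates. This leaves the following question.

> *How short can a block-wise Toeplitz chain be made, at a constant-factor cost in parameters, without losing the updates that longer chains express?*

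For invertible chains the answer is three. A long chain has small displacement rank, and we use a feedback construction from control theory to absorb this displacement into three wider factors. Two factors behave differently. They reach every chain in the limit, so the usual lower bounds from polynomial equations cannot separate them from longer chains. Yet they miss some three-factor chains unless the budget grows by a power of $n$.

Our contributions are as follows, with $q$ always a divisor of $n$.

- **Three factors suffice.** Every invertible chain with parameters $(t,p)$ is a chain with parameters $(3,q)$ whenever $q>6tp$. The order $tp$ is optimal for $2\le t\le n/p$.
- **Two factors do not.** We separate lengths three and two by $O(n)$ against $\Omega(n^{4/3})$ parameters on invertible targets, and against $\Omega(n^2)$ on a singular one. The quadratic gap that [1, Thm. 4.3] proves between ToPA and LoRA therefore already occurs between the two lengths at which ToPA is used.
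- **Two factors suffice in the limit.** Every chain is a limit of chains with parameters $(2,q)$ whenever $q\ge8tp$. For our singular target we prove a dimension-free lower bound on the weights that any two-factor approximation with $q\le n/6$ needs.

## 2 Preliminaries

### 2.1 Block-wise Toeplitz Chains

Matrices are real, indices start at $0$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $n=qm$, let $\mathcal T_q$ be the space of $n\times n$ matrices made of $q\times q$ Toeplitz blocks of size $m$. Let $\mathcal T_q^{\,d}$ be the set of products of $d$ such matrices. Its *budget* is $dq(2n-q)$.

We study the chain $A=T_1\cdots T_t$ itself. Our constructions then apply to $W=W_0(I+A)$ for every $W_0$. Our lower bounds apply when $W_0$ has full column rank, with errors scaled by its least singular value.

### 2.2 Displacement Rank and its Limitation

Write $(c,i)$ for the index $cm+i$, where $0\le c<q$ and $0\le i<m$. Let $E$ and $F$ be the $n\times q$ matrices with columns $e_{(c,0)}$ and $e_{(c,m-1)}$ respectively. They select the first and last position of each block.

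Let $Z$ be the shift with $Ze_j=e_{j+1}$ and $Ze_{n-1}=0$, and let $\hat Z=Z+e_0e_{n-1}^\top$ be the cyclic shift. The *displacement rank* of $A$ is

$$\delta(A)=\operatorname{rank}(ZA-A\hat Z).$$

It does not depend on $q$. The following facts are standard in displacement theory [4, 5].

**Lemma 2.1.**

1. *$T\in\mathcal T_q$ if and only if $ZT-TZ=E\alpha+\beta F^\top$ for some matrices $\alpha,\beta$. In particular, $(Z+E\alpha)T=T(Z+\beta F^\top)$ implies $T\in\mathcal T_q$.*
2. *Every $A\in\mathcal T_p^{\,t}$ has $\delta(A)\le 2tp$.*

The classical converse writes a matrix of small displacement rank as a *sum* of products [5]. This does not give a chain. Merging the summands enlarges the inner dimension, whereas every ToPA factor must be $n\times n$.

## 3 Methodology

This section gives two ways to shorten a chain. All proofs are in Appendix A.

### 3.1 Exact Reduction to Three Factors

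For $\varphi\neq0$, a *$\varphi$-circulant* is a polynomial in the $m\times m$ cyclic shift whose corner entry has been replaced by $\varphi$. Such a matrix is Toeplitz.

**Theorem 3.1.** *Let $A$ be invertible with $\delta(A)\le r$, and let $q\ge3r+1$ divide $n$. Then*

$$A=T_1\,C\,T_2,\qquad T_1,C,T_2\in\mathcal T_q,$$

*where the blocks of $C$ are $\varphi$-circulants for some real $\varphi\neq0$.*

The construction views $A\hat ZA^{-1}$ as a low-rank perturbation of $Z$. The columns of this perturbation may have degenerate Krylov sequences. We repair them by adding columns of $E$, which Lemma 2.1 allows at no cost. A controller canonical form then produces $T_2$, and a circulant change of basis produces $T_1$.

**Corollary 3.2.** *If $q>6tp$ divides $n$, then every invertible matrix in $\mathcal T_p^{\,t}$ lies in $\mathcal T_q^{\,3}$. If $n$ is a power of two, every invertible chain equals a three-factor chain with at most $36$ times its budget.*

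A chain is invertible for almost every choice of its parameters, as shown in the proof of [1, Prop. 4.1].

### 3.2 Approximate Reduction to Two Factors

If only approximation is required, we can drop one more factor and also the invertibility assumption.

**Theorem 3.3.** *Let $\delta(A)\le r$ with $r\geq1$, and let $q\ge4r$ divide $n$. Then $A$ lies in the closure of $\mathcal T_q^{\,2}$. In particular,*

$$\mathcal T_p^{\,t}\subseteq\overline{\mathcal T_q^{\,2}}\qquad\text{for every divisor } q\ge8tp \text{ of } n.$$

The proof inserts a perturbation of size $\varepsilon$ and amplifies it by $1/\varepsilon$ to cancel the displacement. The next section shows that unbounded weights cannot be avoided in general.

## 4 Theoretical Analysis

### 4.1 A Quadratic Separation between Two and Three Factors

For $n\ge6$, define

$$T_\star=(Z^\top)^2+Z^{n-1},\qquad A_\star=T_\star^3 .$$

The matrix $T_\star$ is Toeplitz, has entries in $\{0,1\}$, and has norm one. So $A_\star\in\mathcal T_1^{\,3}$, with budget $6n-3$.

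**Theorem 4.1.** *Let $n=qm$ with $m\ge6$. For all $T_1,T_2\in\mathcal T_q$,*

$$\|T_1T_2-A_\star\|\ \ge\ \frac{1}{1600\,\bigl(1+\|T_1\|\,\|T_2\|\bigr)^2}.$$

*Moreover, $\|T-A_\star\|\ge1/2$ for every $T\in\mathcal T_q$.*

The kernel of $A_\star$ is spanned by $e_1,e_3,e_5$. A block-wise Toeplitz matrix that kills a plane in this space must also kill a nonzero combination of $e_2$ and $e_4$, which $A_\star$ does not kill. The same holds for the cokernel. Each of two factors can thus account for only one of the three missing dimensions. The proof makes this argument quantitative.

**Corollary 4.2.**

1. *Every exact two-factor representation of $A_\star$ has $q\ge n/5$, and hence budget at least $18n^2/25$.*
2. *For a divisor $q$ of $n$ with $24\le q\le n/6$, the infimum of $\|T_1T_2-A_\star\|$ over $T_1,T_2\in\mathcal T_q$ is zero and is not attained. Error at most $\varepsilon$ forces $\|T_1\|\|T_2\|\ge\frac{1}{40\sqrt\varepsilon}-1$.*

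Theorem 4.1 covers, for example, the configuration $t=2$, $p=16$, $n=4096$ that [1] uses for LLaMA-2-7B.

### 4.2 Optimality of the Three-Factor Reduction

The matrix $A_\star$ is singular, so it does not show that Theorem 3.1 is optimal under its own hypothesis. The next result does.

**Theorem 4.3.** *For Lebesgue-almost every $(u,v)\in\mathbb R^n\times\mathbb R^n$, the matrix $I-uv^\top$ is invertible and lies in $\mathcal T_1^{\,3}$, but lies in no $\mathcal T_q^{\,2}$ with $20q^3<n$. Every two-factor representation of it therefore has budget at least $0.7\,n^{4/3}$.*

The number of blocks in both reductions also has the right order.

**Proposition 4.4.** *For $p\mid n$ and $t\le n/p$, there is an invertible $A\in\mathcal T_p^{\,t}$ such that $A\in\overline{\mathcal T_q^{\,d}}$ implies $q\ge p(t-1)/(2d)$.*

The table collects our bounds on the divisor $q$ needed to reproduce a chain in $\mathcal T_p^{\,t}$. All its lower bounds already hold for $(t,p)=(3,1)$.

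| Factors | Exactly | In the limit |
|---|---|---|
| 1 | $q\ge n/5$ can be necessary | $q\ge n/5$ can be necessary |
| 2 | $q\ge n/5$ can be necessary, and $q\ge(n/20)^{1/3}$ for invertible chains | $q\ge 8tp$ suffices |
| 3 | $q>6tp$ suffices for invertible chains | $q>6tp$ suffices, as invertible chains are dense |

## 5 Related Work

### 5.1 Toeplitz Factorization

Ye and Lim [2] proved that every complex matrix is a product of at most $2n+5$ Toeplitz matrices, and Li et al. [1] extended this to blocks. García-Marco, Márquez-Corbella and Seco [3] showed that $\operatorname{diag}(1,2,3)$ is not a product of two Toeplitz matrices. Their constructions use shifts with a hole, like $T_\star$, and the weighted cyclic shifts of our Proposition 4.4.

The closest work is by Ju and Kim [4]. They introduce border factorization length, bound it below by displacement rank, and observe that $\operatorname{diag}(1,2,3)$ has length three but border length two. These results keep the class of factors fixed. Our upper bounds compare different numbers of blocks, and Theorem 4.1 holds even when the two factors may use $n/6$ blocks per side.

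### 5.2 Other Related Techniques

Displacement rank is due to Kailath, Kung and Morf [5], and has been used to compress neural networks [6, 7]. Depth separations between two and three layers are known for nonlinear networks [8]. Here the networks are linear and the separation comes from weight sharing. Divergence near a non-closed model class is familiar from tensor approximation [9].

Our proofs use four classical ideas: the canonical form of Brunovský [10], the maximal-rank argument of Flanders [11], the shift structure of Toeplitz kernels [12], and Kronecker's minimal null vectors of a pencil [13]. We prove the versions that we need.

## 6 Conclusion

When $n$ is a power of two, three is the least length to which all invertible block-wise Toeplitz chains can be reduced exactly at a constant-factor cost in parameters. Length two reaches the same matrices in the limit, but it can require diverging weights, and exact representation can cost polynomially more.

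# Appendix

## A Proof

### A.1 Proof of Lemma 2.1

If $i$ is not first in its block and $j$ is not last in its block, then

$$(ZT-TZ)_{ij}=T_{i-1,j}-T_{i,j+1}.$$

Membership in $\mathcal T_q$ means that all these entries vanish. The matrices supported on the remaining rows and columns are exactly those of the form $E\alpha+\beta F^\top$. This proves part 1.

For $A=T_1\cdots T_t$ we have

$$ZA-A\hat Z=\sum_{k<t}T_1\cdots T_{k-1}(ZT_k-T_kZ)T_{k+1}\cdots T_t+T_1\cdots T_{t-1}(ZT_t-T_t\hat Z).$$

Each bracket is supported on $p$ rows and $p$ columns, so it has rank at most $2p$. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.2

Fix a square matrix $X$. For a matrix $B$ with columns $b_c$, let

$$\mathcal K_\ell(B)=\operatorname{span}\{X^ib_c:0\le i<\ell\}.$$

Call $B$ *free* if the vectors $X^ib_c$ with $0\le i<m$ are linearly independent.

**Lemma A.1 (Brunovský form).** *If $B\in\mathbb R^{n\times q}$ is free, there is an invertible $O$ with $OB=E$ and $OX=(Z+E\alpha)O$ for some $\alpha$.*

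*Proof.* The vectors $X^ib_c$ with $i<m$ form a basis. Let $\nu_c$ be the dual-basis row corresponding to $X^{m-1}b_c$. Define row $(c,i)$ of $O$ to be $\nu_cX^{m-1-i}$.

For $j\le i$, this row sends $X^jb_{c'}$ to $1$ if $(c',j)=(c,i)$, and to $0$ otherwise. So $O$ is invertible by triangularity, and the case $j=0$ gives $OB=E$. For $i\ge1$, row $(c,i)$ of $OX$ is row $(c,i-1)$ of $O$. Hence the columns of $OX-ZO$ lie in $\operatorname{im}E$. ∎

**Lemma A.2.** *Let $X=Z-GH^\top$ have $n$ distinct complex eigenvalues, where $G,H\in\mathbb R^{n\times r}$. If $q\ge3r+1$, there are $\Omega\in\mathbb R^{q\times r}$ and $B'\in\mathbb R^{n\times(q-r)}$ such that $[G+E\Omega,\ B']$ is free.*

*Proof.* **Step 1: $\mathcal K_m(E)$ is large.** Since $Z=X+GH^\top$, induction shows that the columns of $Z^iE$ lie in $\mathcal K_{i+1}([E,G])$. For $i<m$ these columns together span $\mathbb R^n$. Therefore

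$$\dim\mathcal K_m(E)\ge n-rm.$$

**Step 2: $\operatorname{im}E$ contains a free $r$-tuple.** Suppose that $b_1,\dots,b_{k-1}\in\operatorname{im}E$ are free, with $1\le k\le r$. Put $\mathcal W=\mathcal K_m([b_1,\dots,b_{k-1}])$. For $b\in\operatorname{im}E$, consider the linear map

$$L_b:\{f\in\mathbb R[z]:\deg f<m\}\to\mathbb R^n/\mathcal W,\qquad f\mapsto f(X)b.$$

Choose $b$ so that $L_b$ has maximal rank. We claim that $L_b$ is injective, which lets us take $b_k=b$.

Suppose instead that $L_bf=0$ with $f\ne0$. Then $L_{b'}f\in\operatorname{im}L_b$ for every $b'\in\operatorname{im}E$. To see this, choose $f_j$ so that the $L_bf_j$ form a basis of $\operatorname{im}L_b$. If $L_{b'}f$ were outside this image, the vectors $L_{b+sb'}f_j$ and $s^{-1}L_{b+sb'}f=L_{b'}f$ would be independent for small $s\neq0$. That contradicts maximality.

Thus $f(X)\operatorname{im}E\subseteq\mathcal K_m([b_1,\dots,b_{k-1},b])$. Applying $X^i$ for $i<m$ gives

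$$f(X)\,\mathcal K_m(E)\subseteq\mathcal K_{2m-1}([b_1,\dots,b_{k-1},b]).$$

The eigenvalues of $X$ are distinct, so $\dim\ker f(X)\le m-1$. By Step 1,

$$n-rm-(m-1)\le r(2m-1).$$

This gives $n<(3r+1)m$, contrary to $q\ge3r+1$.

**Step 3: inserting $G$.** By Step 2, some $E\Omega_0$ with $r$ columns is free. Freeness is an open condition, so $E\Omega_0+sG$ is free for small $s\ne0$. Take $\Omega=\Omega_0/s$.

**Step 4: completion.** Let $B$ be free with fewer than $q$ columns, so that $\mathcal K_m(B)$ has codimension at least $m$. Over $\mathbb C$, choose $m$ eigenvectors of $X$ that are independent modulo $\mathcal K_m(B)$, and let $b$ be their sum. By the Vandermonde determinant, $b,Xb,\dots,X^{m-1}b$ span the same space as these eigenvectors. So $[B,b]$ is free over $\mathbb C$.

A minor witnessing this is a nonzero real polynomial in $b$, so some real $b$ works as well. Repeat until there are $q$ columns. ∎

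**Proof of Theorem 3.1.** Put $X=A\hat ZA^{-1}$. Its eigenvalues are the $n$-th roots of unity, and

$$Z-X=(ZA-A\hat Z)A^{-1}=GH^\top$$

for some $G,H\in\mathbb R^{n\times r}$. Take $B=[G+E\Omega,\ B']$ from Lemma A.2 and $O$ from Lemma A.1.

**The right factor.** Let $T_2=OA$. Then $(Z+E\alpha)T_2=OXA=T_2\hat Z$. Since $\hat Z$ has the form $Z+\beta F^\top$, Lemma 2.1 gives $T_2\in\mathcal T_q$.

**The middle factor.** Define

$$Y=X+(G+E\Omega)H^\top=Z+E\Omega H^\top.$$

Choose a real $\varphi\ne0$ that is not the $m$-th power of an eigenvalue of $Y$. Let $Z_\varphi$ be block diagonal, with each diagonal block the cyclic shift with corner entry $\varphi$. Then $Z_\varphi^m=\varphi I$, and $Z_\varphi=Z+E\Theta F^\top$ for a $q\times q$ matrix $\Theta$.

The columns of $O(G+E\Omega)$ are columns of $E$. Hence, for some $\gamma\in\mathbb R^{q\times n}$,

$$OYO^{-1}=Z_\varphi+E\gamma.$$

The last row of a $\varphi$-circulant can be prescribed arbitrarily. So there is a matrix $C$ with $\varphi$-circulant blocks and $F^\top C=\gamma$. It commutes with $Z_\varphi$.

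If $C$ were singular, its complex kernel would be $Z_\varphi$-invariant and would contain an eigenvector $x$ of $Z_\varphi$. Then $\gamma x=F^\top Cx=0$, so $x$ would be an eigenvector of $OYO^{-1}$ whose eigenvalue has $m$-th power $\varphi$. The choice of $\varphi$ excludes this, so $C$ is invertible.

**The left factor.** We have $C(Z_\varphi+E\gamma)=(Z_\varphi+CEF^\top)C$. Therefore $T_1=(CO)^{-1}$ satisfies

$$(Z+E\Omega H^\top)\,T_1=T_1\bigl(Z+(E\Theta+CE)F^\top\bigr).$$

By Lemma 2.1, $T_1\in\mathcal T_q$. Finally, $T_1CT_2=O^{-1}OA=A$. ∎

**Proof of Corollary 3.2.** The first claim follows from Theorem 3.1 with $r=2tp$. Now let $n$ be a power of two. If $6tp<n$, let $q$ be the least power of two above $6tp$. Otherwise let $q=n$, in which case $\mathcal T_q$ contains every matrix. In both cases $p\le q\le12tp$, so $3q(2n-q)\le36\,tp(2n-p)$. ∎

### A.3 Proof of Theorem 3.3

**Step 1: reduction to a generic case.** If $ZA=A\hat Z$, then $A=A\hat Z^n=Z^nA=0$. So $A\mapsto ZA-A\hat Z$ is a linear bijection. Writing $ZA-A\hat Z=GH^\top$ with $G,H\in\mathbb R^{n\times r}$, it is therefore enough to treat a dense set of $G$.

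Put $h=2rm$. Group the first $h$ indices into $r$ *long blocks* of size $2m$, and call the other $q-2r$ blocks *short*. A *start* is the first index of a long or short block.

Let $Z_h$ be the $h\times h$ shift, and let $G_0$ consist of the first $h$ rows of $G$. We assume that the columns of $Z_h^iG_0$, for $0\le i<2m$, form a basis of $\mathbb R^h$. This is the nonvanishing of a polynomial in $G$. It holds when the columns of $G_0$ are the unit vectors at the long starts, so it holds on a dense set.

**Step 2: a factorization $A=MT$ with $T\in\mathcal T_q$.** Apply Lemma A.1 to $(Z_h,G_0)$, with $r$ blocks of size $2m$, to obtain $O_1$. For each short block $c$, the basis assumption provides a row $\nu_c$ with

$$\nu_cZ_h^{m-1-i}G_0=-\bigl(\text{row }(c,i)\text{ of }G\bigr),\qquad 0\le i<m.$$

Let $O_2$ have the rows $\nu_cZ_h^{m-1-i}$, and set

$$O=\begin{pmatrix}O_1&0\\O_2&I\end{pmatrix},\qquad M=O^{-1},\qquad T=OA.$$

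By construction, the columns of $OG$ are the unit vectors at the long starts, and $OZ-ZO$ is supported on the start rows. Hence

$$ZT-T\hat Z=(ZO-OZ)A+OGH^\top$$

is also supported on the start rows. So each long or short block of rows of $T$ is a rectangular Toeplitz matrix. In particular, $T\in\mathcal T_q$.

Next, $ZM-MZ=M(OZ-ZO)M$. The matrix $M$ sends the unit vectors at the long starts to the columns $g_k$ of $G$, and it fixes $e_j$ for $j\ge h$. Thus

$$ZM-MZ=\sum_{k=1}^r g_k\sigma_k^\top+E\alpha\tag{1}$$

for some vectors $\sigma_k$ and some $\alpha$. The columns $j\ge h$ of the left side vanish, so we may take each $\sigma_k$ to be supported on the first $h$ indices.

**Step 3: cancelling the displacement of $M$.** For sequences $\theta$ and $f$, let $Q$ be the product of the $m\times m$ matrix $(\theta(i-l))_{i,l}$ and the $m\times2m$ matrix $(f(j-l))_{l,j}$. Telescoping gives, for $1\le i<m$ and $0\le j\le2m-2$,

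$$Q_{i-1,j}-Q_{i,j+1}=\theta(i-m)f(j-m+1)-\theta(i)f(j+1).\tag{2}$$

Since $q\ge4r$, we can reserve two short blocks $a_k,b_k$ for each $k$, all distinct. We define a matrix $K$ from symbols $\theta$ and a matrix $N$ from symbols $f$. Below, $c$ ranges over all $q$ blocks, $d\in\{0,\dots,r-1\}$ ranges over the long blocks, and $1\le i<m$. Unspecified symbol values and blocks are zero.

- Block $(c,a_k)$ of $K$ has $\theta(i)=(g_k)_{(c,i)}$.
- Block $(c,b_k)$ of $K$ has $\theta(i-m)=(g_k)_{(c,i)}$.
- Block $(a_k,d)$ of $N$ has $f(j+1)=(\sigma_k)_{2md+j}$ for $0\le j\le m-2$.
- Block $(b_k,d)$ of $N$ has $f(j-m+1)=-(\sigma_k)_{2md+j}$ for $m\le j\le2m-2$.

Both $K$ and $N$ lie in $\mathcal T_q$. By (2), the matrix $ZKN-KNZ$ equals $-\sum_kg_k\sigma_k^\top$ away from the first rows and last columns of the $m\times m$ blocks. With (1) and Lemma 2.1, this gives

$$M+KN\in\mathcal T_q.$$

Every symbol $f$ above is supported in $[1,m-1]$. Multiplying its block by a long block of rows of $T$, with symbol $\tau$, gives the Toeplitz matrix whose $(l,j)$ entry is $\sum_{s=1}^{m-1}f(s)\tau(l+s-j)$. Hence $NT\in\mathcal T_q$. Finally, $N$ is supported on short rows and long columns, so $N^2=0$ and $MN=N$.

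**Step 4: the two factors.** Let $D=\operatorname{diag}(\varepsilon I_h,I_{n-h})$, and define

$$T_1=(M+\varepsilon K)(I+\varepsilon^{-1}N)D=(M+KN+\varepsilon K)D+N,$$

$$T_2=D^{-1}(I-\varepsilon^{-1}N)T=D^{-1}T-\varepsilon^{-1}NT.$$

The right-hand expressions show that $T_1,T_2\in\mathcal T_q$. The middle expressions give

$$T_1T_2=(M+\varepsilon K)T=A+\varepsilon KT,$$

which tends to $A$ as $\varepsilon\to0$. The claim about chains follows by taking $r=2tp$. ∎

### A.4 Proof of Theorem 4.1 and Corollary 4.2

Let $s_2(\cdot)$ denote the second largest singular value.

**Lemma A.3.** *Let $T\in\mathcal T_q$ with $m\ge6$, and put $\eta=s_2(T[e_1,e_3,e_5])$. Then some unit vector $g\in\operatorname{span}(e_2,e_4)$ satisfies $\|Tg\|\le5\eta$.*

*Proof.* For $x\in\mathbb R^n$, let $x(i)\in\mathbb R^q$ collect the entries at position $i$ of the $q$ blocks. Put $x_j=Te_j$. The Toeplitz condition gives $x_{j+1}(i+1)=x_j(i)$ for $1\le j\le4$ and $i\le m-2$.

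By the singular value decomposition,

$$[x_1,x_3,x_5]=w\,(a,b,c)+R,\qquad a^2+b^2+c^2=1,\qquad\|R\|=\eta.$$

Set $\Delta=ac-b^2$, $y=cx_2-bx_4$ and $y'=bx_2-ax_4$. Let $\rho_1,\dots,\rho_4$ be the images under $R$ of the column vectors $(0,c,-b)$, $(0,b,-a)$, $(c,-b,0)$ and $(b,-a,0)$. Each has norm at most $\eta$. Shifting in the two directions gives

$$y(i)=\rho_1(i+1),\qquad y'(i)=-\Delta\,w(i+1)+\rho_2(i+1)\qquad(i\le m-2),$$

$$y(i)=\Delta\,w(i-1)+\rho_3(i-1),\qquad y'(i)=\rho_4(i-1)\qquad(i\ge1).$$

Comparing the two formulas for $y(2)$ gives $\|\Delta\,w(1)\|\le2\eta$. Comparing those for $y'(m-3)$ gives $\|\Delta\,w(m-2)\|\le2\eta$. Hence $\|y'(0)\|\le3\eta$ and $\|y(m-1)\|\le3\eta$.

The other positions of $y$ are given by $\rho_1$, and those of $y'$ by $\rho_4$. So $\|y\|^2\le10\eta^2$ and $\|y'\|^2\le10\eta^2$. One of $(c,-b)$ and $(b,-a)$ has squared norm at least $1/2$. Normalizing it gives $g$ with $\|Tg\|^2\le20\eta^2$. ∎

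**Proof of Theorem 4.1.** The matrix $A_\star$ sends

$$e_0\mapsto e_{n-5},\qquad e_2\mapsto e_{n-3},\qquad e_4\mapsto e_{n-1},\qquad e_j\mapsto e_{j-6}\quad(j\ge6),$$

and it kills $e_1,e_3,e_5$. Its entries $(n-5,0)$ and $(n-4,1)$ are $1$ and $0$. These two entries are equal in every $T\in\mathcal T_q$, which proves the claim for one factor.

For two factors, put $\varepsilon=\|T_1T_2-A_\star\|$ and $\kappa=\|T_1\|\|T_2\|$. We may assume $\varepsilon\le1/2$ and $\varepsilon\kappa\le1/40$, since otherwise the bound is immediate. Then $\kappa>0$, and we rescale so that $\|T_1\|=\|T_2\|=\sqrt\kappa$.

Let $U=[e_1,e_3,e_5]$ and $V=[e_{n-2},e_{n-4},e_{n-6}]$. Let $U_\perp$ consist of the unit vectors not in $U$, and put $V_\perp=A_\star U_\perp$. Define

$$X_1=V_\perp^\top T_1,\qquad Y_1=V^\top T_1,\qquad X_2=T_2U_\perp,\qquad Y_2=T_2U.$$

Each of $X_1X_2-I$, $X_1Y_2$, $Y_1X_2$ and $Y_1Y_2$ has norm at most $\varepsilon$.

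**Step 1: each factor loses at most one direction.** Apply Lemma A.3 to $T_2$. The resulting $g$ satisfies

$$1=\|A_\star g\|\le\varepsilon+5\sqrt\kappa\,s_2(Y_2).$$

Let $J$ be the reversal matrix. The map $T\mapsto JT^\top J$ preserves $\mathcal T_q$ and norms, reverses products, and fixes $A_\star$. Since $JU=V$, the same argument applies to $Y_1$. Therefore

$$s_2(Y_1),\ s_2(Y_2)\ \ge\ \frac1{10\sqrt\kappa}.$$

**Step 2: reduction to three dimensions.** We have $\|(X_1X_2)^{-1}\|\le2$. The matrix

$$\Pi=I-X_2(X_1X_2)^{-1}X_1$$

is a projection of rank $3$ with $\|\Pi\|\le1+2\kappa$. It satisfies

$$\|Y_1\Pi Y_2\|\le\varepsilon+2\varepsilon^2\le2\varepsilon.\tag{3}$$

Both $\|\Pi Y_2-Y_2\|$ and $\|Y_1\Pi-Y_1\|$ are at most $2\varepsilon\sqrt\kappa\le1/(20\sqrt\kappa)$. By Step 1, both $s_2(\Pi Y_2)$ and $s_2(Y_1\Pi)$ are at least $1/(20\sqrt\kappa)$.

Let the columns of $Q\in\mathbb R^{n\times3}$ be an orthonormal basis of $\operatorname{im}\Pi$, so that $\Pi=QQ^\top\Pi$. The $3\times3$ matrices $P_1=Y_1Q$ and $P_2=Q^\top\Pi Y_2$ satisfy $P_1P_2=Y_1\Pi Y_2$ and

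$$s_2(P_1)\ge\frac{s_2(Y_1\Pi)}{\|\Pi\|},\qquad s_2(P_2)=s_2(\Pi Y_2).$$

**Step 3: two planes in $\mathbb R^3$ meet.** Each $P_i$ stretches every vector of some plane by at least $s_2(P_i)$. The image under $P_2$ of its plane meets the plane of $P_1$ in a nonzero vector. So $\|P_1P_2\|\ge s_2(P_1)s_2(P_2)$. With (3), this gives

$$\varepsilon\ge\frac1{800\,\kappa(1+2\kappa)}\ge\frac1{1600(1+\kappa)^2}.\qquad∎$$

**Proof of Corollary 4.2.** An exact representation needs $m\le5$, and $2q(2n-q)$ is increasing for $q\le n$. This gives part 1. In part 2, the infimum is zero by Theorem 3.3 with $(t,p)=(3,1)$. The other claims follow from Theorem 4.1. ∎

### A.5 Proof of Theorem 4.3

**Three factors.** Let $C_u$ be the circulant with first column $u$, and let $C_v$ be the circulant with last row $v^\top$. For almost every $(u,v)$, these two matrices and $I-uv^\top$ are invertible, and

$$I-uv^\top=C_u\,\bigl(C_u^{-1}C_v^{-1}-e_0e_{n-1}^\top\bigr)\,C_v.$$

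All three factors are Toeplitz.

For the lower bound, fix a divisor $q$ with $20q^3<n$. Then $m>20q^2$, so

$$m/2>2(q+1)^2+2\qquad\text{and}\qquad m-q-1\ge m/2.\tag{4}$$

Put $d=\lfloor(m-1)/2\rfloor$. Call $(u,v)$ *admissible* if $v\ne0$ and the Hankel matrix $(u_{i+j})_{0\le i,j\le d}$ is invertible. Almost every pair is admissible. It suffices to show that the admissible pairs with $I-uv^\top\in\mathcal T_q^{\,2}$ form a null set.

**Step 1: bordering.** Suppose $T_1T_2+uv^\top=I$. Then $[T_1,u]$ is a left inverse of $\binom{T_2}{v^\top}$. The kernel of the first matrix is a line complementary to the image of the second. Append a vector spanning this line to the second matrix as a column. Append to the first matrix the row that vanishes on that image and takes the value $1$ on the new column. We obtain

$$\Phi=\begin{pmatrix}T_1&u\\ *&*\end{pmatrix},\qquad\Phi^{-1}=\begin{pmatrix}T_2&*\\ v^\top&*\end{pmatrix}.$$

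Regard $\mathbb R^n$ as a subspace of $\mathbb R^{n+1}$, and let $e$ be the additional unit vector. In $\mathbb R^{n+1}\times\mathbb R^{n+1}$ define

$$\mathcal S=\{(x,Zx):x\in\mathbb R^n,\ F^\top x=0\},$$

$$\mathcal S'=\{(x,y):y_{(c,i+1)}=x_{(c,i)}\text{ for all }c\text{ and all }i\le m-2\}.$$

Then $\mathcal S\subset\mathcal S'$ and $\dim\mathcal S'/\mathcal S=2q+2$. Let matrices act on both components of a pair. Lemma 2.1 gives $\Phi\mathcal S\subseteq\mathcal S'$ and $\Phi^{-1}\mathcal S\subseteq\mathcal S'$. So both

$$\Sigma=\mathcal S+\Phi^{-1}\mathcal S\qquad\text{and}\qquad\Lambda=\Phi\Sigma$$

lie between $\mathcal S$ and $\mathcal S'$. The subspaces between $\mathcal S$ and $\mathcal S'$ form finitely many Grassmannians, each of dimension at most $(q+1)^2$.

**Step 2: fixed subspaces give few targets.** Fix any $\Sigma$ and $\Lambda$ between $\mathcal S$ and $\mathcal S'$. Let $\mathcal O$ be the set of pairs

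$$(\tilde u,\tilde v^\top)=(\Phi e,\ e^\top\Phi^{-1}),\qquad\Phi\in GL_{n+1}(\mathbb R),\quad\Phi\Sigma=\Lambda,$$

whose truncations $(u,v)$ to the first $n$ coordinates are admissible. We claim that

$$\dim\mathcal O\le2n+2-m/2.\tag{5}$$

Assume that $\mathcal O$ is nonempty. Consider the pencil $P(\lambda):\Lambda\to\mathbb R^{n+1}$ given by $(x,y)\mapsto y-\lambda x$. Over the field $\mathbb R(\lambda)$, at least one of the following cases holds.

*Case 1: the pencil is bijective.* Choose a real $\lambda_0$ with $P(\lambda_0)$ bijective, and define $X$ by $X(y-\lambda_0x)=x$ for $(x,y)\in\Lambda$. Two choices of $\Phi$ differ by a left factor that preserves $\Lambda$, and such a factor commutes with $X$. So the $d+1\ge m/2$ functions

$$\tilde v^\top X^k\tilde u,\qquad0\le k\le d,$$

are constant on $\mathcal O$. Their gradients in $\tilde v$ are the vectors $X^k\tilde u$. Thus (5) follows once we show that these vectors are independent at every point of $\mathcal O$.

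For a polynomial $f=\sum f_iz^i$ of degree less than $m$, put $\ell_f(x)=\sum f_ix_i$. Since $\Lambda\subseteq\mathcal S'$, we have $\ell_{zf}(y)=\ell_f(x)$ on $\Lambda$ whenever $\deg f\le m-2$. Equivalently, $\ell_{zf}(w)=\ell_{(1-\lambda_0z)f}(Xw)$ for all $w$. Iterating gives, for $\deg g\le d$ and $k\le d$,

$$\ell_{z^k(1-\lambda_0z)^{d-k}g}(w)=\ell_{(1-\lambda_0z)^dg}(X^kw).$$

Suppose that $\sum_{k\le d}c_kX^k\tilde u=0$, and put $\psi=\sum_kc_kz^k(1-\lambda_0z)^{d-k}$. Then $\ell_{\psi g}(u)=0$ for all $g$ of degree at most $d$. The Hankel matrix of $u$ is invertible, so $\psi=0$. The polynomials $z^k(1-\lambda_0z)^{d-k}$ vanish to distinct orders at $0$, so all $c_k=0$.

*Case 2: the pencil is not surjective.* Some nonzero polynomial row $f(\lambda)$ satisfies $f(\lambda)(y-\lambda x)=0$ on $\Lambda$. Let $\mathcal L(\Lambda)$ be the real vector space consisting of zero and all such rows of least degree.

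Since $\mathcal S\subseteq\Lambda$, these rows satisfy $f_{(c,i)}=\lambda^if_{(c,0)}$. So $f(0)$ is supported on a fixed set of $q+1$ coordinates. Evaluation at $0$ is injective on $\mathcal L(\Lambda)$, since otherwise we could divide by $\lambda$ and lower the degree. Hence $\dim\mathcal L(\Lambda)\le q+1$. Also, $\mathcal L(\Lambda)\Phi=\mathcal L(\Sigma)$ for every allowed $\Phi$.

Fix a nonzero $f\in\mathcal L(\Lambda)$. On $\mathcal O$, the polynomial $f(\lambda)\tilde u=f(\lambda)\Phi e$ lies in the fixed space $\mathcal L(\Sigma)e$, of dimension at most $q+1$. If some $f_{(c,0)}\ne0$, the linear map $\tilde u\mapsto f(\lambda)\tilde u$ has rank at least $m$. Then $\tilde u$ is confined to a subspace of codimension at least $m-q-1$, and (5) follows from (4).

Otherwise $f$ is a polynomial multiple of $e^\top$, so $e^\top$ annihilates both components of every pair in $\Lambda$. Then $e^\top\Phi$ annihilates both components of every pair in $\mathcal S$, and these components span $\mathbb R^n$. So $e^\top\Phi$ is a multiple of $e^\top$. This forces $v=0$, which is not admissible.

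*Case 3: the pencil is not injective.* Some nonzero polynomial column $x(\lambda)$ satisfies $(x(\lambda),\lambda x(\lambda))\in\Lambda$ for all $\lambda$. Let $\mathcal R(\Lambda)$ consist of zero and all such columns of least degree. Since $\Lambda\subseteq\mathcal S'$, they satisfy $x_{(c,i)}=\lambda^{m-1-i}x_{(c,m-1)}$. As in Case 2, $\dim\mathcal R(\Lambda)\le q+1$ and $\Phi^{-1}\mathcal R(\Lambda)=\mathcal R(\Sigma)$.

Fix a nonzero $x\in\mathcal R(\Lambda)$. On $\mathcal O$, the polynomial $\tilde v^\top x(\lambda)$ lies in the fixed space $e^\top\mathcal R(\Sigma)$. If some $x_{(c,m-1)}\ne0$, this confines $\tilde v$ to a subspace of codimension at least $m-q-1$, which gives (5).

Otherwise $(e,0)$ and $(0,e)$ lie in $\Lambda$. Then $w=\Phi^{-1}e$ has $(w,0),(0,w)\in\mathcal S'$, so $w$ is a multiple of $e$. This forces $u=0$, which is not admissible.

**Step 3: counting dimensions.** The tuples $(\Sigma,\Lambda,\tilde u,\tilde v)$ of Step 2 form a semialgebraic set. The dimension of such a set is at most that of its base plus that of its largest fiber, and projection does not increase dimension [14]. By (4) and (5), the admissible pairs with $I-uv^\top\in\mathcal T_q^{\,2}$ lie in a semialgebraic set of dimension at most

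$$2(q+1)^2+2n+2-m/2<2n.$$

This set is null, and there are finitely many $q$ to consider. Outside the union of these null sets, every two-factor representation of an admissible pair has $q\ge(n/20)^{1/3}$. Its budget is then at least $2qn\ge0.7\,n^{4/3}$. ∎

## B Limitations

Theorem 3.1 assumes invertibility and gives no bound on the norms of its factors. For general singular chains we prove only approximation. We do not claim that the exponent $4/3$ in Theorem 4.3, the exponent $2$ in Theorem 4.1, or the numerical constants are optimal. All results concern representation. We ran no experiments, and we make no claim about optimization or about how often the separating matrices arise in fine-tuning.
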